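# An Order Barrier for Convex Harvesting with Patankar Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

For one population with harvesting alone, the first-order Patankar scheme has a convex cost when the catch is counted by the removal flux. We ask whether this remains true at higher order. We work on linear transfer networks whose rates may change between steps. Consider a smooth, consistent, positive scheme that creates no mass and acts linearly on each uncoupled compartment. We prove that its catch is always concave exactly when its step is log-convex in the effort and the logarithm of the state. The first-order scheme has this property for every time step.

No Patankar scheme of order two or more has it, if its stages are conservative and its weights are smooth, positive and scale invariant. On some network, more effort gives less catch. For every Runge–Kutta method of order at least two, and for the MPRK22 and MPRK43 families, no step restriction restores concavity. On a diffusion grid with constant initial density and at least three steps, these schemes have a strict nonglobal local minimizer for all but finitely many step sizes. The example uses suitably chosen effort limits, positive effort prices and a small quadratic penalty. We also find the sharp step bound for the θ-method and give explicit positive schemes of every order that preserve convexity.

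**Keywords:** optimal harvesting, modified Patankar scheme, order barrier, log-convexity, spurious local minimum, production–destruction network.

## 1 Introduction

A fishery model has to move the stock and record what is caught. When the model is used for optimization, its discretization also shapes the objective. Autran [1] showed that counting the catch from the density at the start of a step can create false local minima. With harvesting alone, they disappear if one counts the flux that the scheme actually removes. The scheme in [1] has order one. Does the flux rule give the same protection at higher order?

A single population suggests that it does. Let $x^n\ge0$ be the effort in step $n$, multiplied by the catchability and the step length. A scheme multiplies the population by a factor $r(x^n)$, so the flux catch is $y^0\bigl(1-\prod_n r(x^n)\bigr)$. This is concave whenever $\log r$ is convex. The first- and second-order Patankar schemes of [4] give
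$$
r(x)=\frac1{1+x},\qquad r(x)=\frac1{1+x+x^2/2},
$$
and both are log-convex on $[0,\infty)$. Two compartments joined by diffusion are enough to separate these schemes.

Theorem 4.1 characterizes, within a broad class of positive schemes, those whose catch is concave on every linear network. Such a scheme must preserve the ordering of populations. For a linear scheme, this follows from positivity. For a nonlinear scheme it is a further condition, and it leads to the order barrier of Theorem 5.1. Patankar weights give positivity at higher order, but they cannot give convexity.

A smaller step often restores positivity. Theorem 6.1 gives a second obstruction to convexity, which acts at small steps too. It applies to every Runge–Kutta method of order at least two and to the standard second- and third-order Patankar families. Theorem 7.1 shows that schemes of a different form preserve convexity at any order.

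The analysis builds on the convexity of diagonal control for positive systems [6, 10, 14], on the Bolley–Crouzeix barrier for linear methods [3], and on the linearization of Patankar schemes at steady states [8]. In [1] the scheme is fixed and the reward varies. We keep the flux reward and vary the scheme.

## 2 Continuous problem

Let $y\in(0,\infty)^d$ contain the masses in $d$ compartments. Inequalities, quotients and exponentials of vectors are componentwise, and $\circ$ is the componentwise product. A *transfer matrix* has nonnegative off-diagonal entries and zero column sums. On step $n$, of length $\tau$, the masses satisfy
$$
\dot y=(G^n-q\operatorname{diag}u^n)\,y,\qquad 0\le n<N.
$$
Here $G^n$ is a transfer matrix, $q>0$ the catchability and $u^n\ge0$ the effort. Set
$$
K^n=\tau G^n,\qquad x^n=\tau qu^n,\qquad Z^n=K^n-\operatorname{diag}x^n .
$$
A *network* consists of $d$, $N$, $y^0>0$ and $K^0,\dots,K^{N-1}$. This is the linear case of [1, Section 12], without production or mortality and written in mass variables.

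The *surviving mass* is $S(x)=\mathbf 1^Ty^N$, and the catch is $\mathbf 1^Ty^0-S(x)$. We minimize
$$
j(x)=\frac\lambda2|x|^2+c\cdot x-\bigl(\mathbf 1^Ty^0-S(x)\bigr) \tag{1}
$$
over a box $\underline x\le x\le\overline x$ with $\underline x\ge0$. Here $\lambda\ge0$, and $c\in\mathbf R^{Nd}$ contains the effort prices. A negative price is a subsidy. A *spurious minimizer* is a strict local minimizer on the box that is not global. For the exact flow, $S$ is convex [6], so there are none.

Our main example is the *Neumann grid* of [1, Section 3.1]. It has $h=1/M$, trapezoidal weights $w_0,\dots,w_M$ and discrete Laplacian $L_h$. For diffusivity $\mu>0$, the transfer matrix is $G=\mu L_h^T$. The vector $y^*=(w_k)$ represents constant density. With $\phi_k=w_k\cos(\pi kh)$,
$$
Gy^*=0,\qquad G\phi=-\gamma\phi,\qquad \gamma=4\mu h^{-2}\sin^2(\pi h/2)\le\mu\pi^2. \tag{2}
$$

## 3 State schemes and the flux objective

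### 3.1 Admissible schemes

A *scheme* is a rule $y^{n+1}=\Phi(Z^n,y^n)$, given in every dimension. It has order at least $p$ if $\Phi(\tau Z,y)=e^{\tau Z}y+O(\tau^{p+1})$ for every $Z$ of the above form and every $y>0$. From now on, $S$ and $j$ use the computed $y^N$.

For $0<\delta\le\infty$, let $\mathcal Z_\delta$ contain the matrices $Z=K-\operatorname{diag}x$ with $K$ a transfer matrix, $x\ge0$ and $\max_i|Z_{ii}|<\delta$. A finite $\delta$ is a step restriction. A scheme is *admissible* on $\mathcal Z_\delta$ if it satisfies two conditions there.

* **(A1)** For fixed $K$, the map $\Phi$ is $C^2$ in $(x,y)$. For $y>0$, we have $\Phi>0$ and $\mathbf 1^T\Phi\le\mathbf 1^Ty$.
* **(A2)** If $K=0$, then $\Phi_i=r(x_i)y_i$, where $r(0)=1$ and $r'(0)=-1$.

A scheme is *harvest-convex* on $\mathcal Z_\delta$ if, for every network, $S$ is defined and convex on the set of controls with all $Z^n\in\mathcal Z_\delta$. Its *convexity radius* is the supremum of such $\delta$, or zero if there are none.

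### 3.2 Runge–Kutta and Patankar schemes

A Runge–Kutta method gives $\Phi=R(Z)y$ with $R$ rational. We apply it only to matrices with no eigenvalue at a pole of $R$.

A *Patankar scheme* sets $y^{(0)}=y$ and solves
$$
y^{(i)}=y+Z\bigl(\omega_i\circ y^{(i)}\bigr),\qquad \omega_i=\Omega_i\bigl(y^{(0)},\dots,y^{(i-1)}\bigr),\qquad 1\le i\le s, \tag{3}
$$
with $\Phi=y^{(s)}$. Each $\Omega_i:(0,\infty)^i\to(0,\infty)$ is smooth, homogeneous of degree zero and applied componentwise. This covers modified Patankar–Runge–Kutta methods with nonnegative coefficients and conservative stages, when their weight denominators are smooth functions of degree one in the earlier stages. The matrix $I-Z\operatorname{diag}\omega_i$ is an M-matrix that is strictly diagonally dominant by columns. Hence every Patankar scheme of order at least one is admissible on $\mathcal Z_\infty$.

The choice $s=1$, $\Omega_1=1$ is implicit Euler. It is the scheme of [1] on these networks. The second-order family MPRK22($\alpha$), with $\alpha\ge\frac12$, has $s=2$ and [11]
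$$
\Omega_1=\alpha,\qquad \Omega_2=\frac{(1-\frac1{2\alpha})y^{(0)}+\frac1{2\alpha}y^{(1)}}{(y^{(0)})^{1-1/\alpha}(y^{(1)})^{1/\alpha}} . \tag{4}
$$
The third-order family MPRK43 [12] starts from an explicit three-stage method of order three, with nonnegative coefficients $a_{ik},b_k$ and $\alpha=a_{21}\ge\frac12$. Set $\beta=a_{31}+a_{32}$ and $P=3\alpha\beta b_3$. The scheme has $s=4$ and adds to (4) the weights
$$
\Omega_3=\frac{a_{31}y^{(0)}+a_{32}y^{(1)}}{(y^{(0)})^{1-1/P}(y^{(1)})^{1/P}},\qquad
\Omega_4=\frac{b_1y^{(0)}+b_2y^{(1)}+b_3y^{(3)}}{y^{(2)}} .
$$

Both classes can be written as $\Phi=y+Z\Psi(Z,y)$. For a Patankar scheme, $\Psi=\omega_s\circ y^{(s)}$. For a Runge–Kutta method, $\Psi=Q(Z)y$ with $Q(z)=(R(z)-1)/z$. The removal flux is
$$
x\cdot\Psi(Z,y)=\mathbf 1^Ty-\mathbf 1^T\Phi(Z,y), \tag{5}
$$
so the reward in (1) is exactly the flux rule.

**Lemma 3.1 (Response near a steady state).** *Consider a Runge–Kutta or Patankar scheme of order at least one. There is a function $\rho(z,a)$, rational in $z$ with coefficients smooth in the scalar $a$, with the following properties. Let $K$ be a transfer matrix with $Ky^*=0$ and $y^*>0$, and write $R=\rho(\cdot,0)$.*

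1. *The maps $\Phi$ and $\Psi$ are homogeneous of degree one in $y$ and smooth on a full neighborhood of $(K,y^*)$. There, $Zy=-ay$ implies $\Phi(Z,y)=r(a)y$. Also $\Psi(K,y^*)=y^*$.*
2. *If $K\phi=z\phi$ with $z$ real, then for small $a$,*
$$
D_y\Phi(K-aI,y^*)\phi=\rho(z,a)\phi .
$$
*If $z\ne0$, then $D_y\Psi(K,y^*)\phi=z^{-1}(R(z)-1)\phi$.*

Appendix B.1 proves the lemma and gives a recursion for $\rho$.

## 4 What convexity requires of a scheme

**Theorem 4.1 (Characterization).** *For a scheme admissible on $\mathcal Z_\delta$, the following are equivalent.*

1. *The scheme is harvest-convex on $\mathcal Z_\delta$.*
2. *The cost (1) has no spurious minimizer, for any network, any box respecting the step restriction, any $c$ and any $\lambda>0$.*
3. *For every $K$ and $i$, the function*
$$
(x,\xi)\longmapsto\log\Phi_i\bigl(K-\operatorname{diag}x,\ e^{\xi}\bigr)
$$
*is convex on the set where $K-\operatorname{diag}x\in\mathcal Z_\delta$ and $\xi\in\mathbf R^d$.*

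*These conditions imply that $D_y\Phi$ has nonnegative entries.*

The proof is in Appendix A.2. The third condition involves only one step, so it can be used to compute convexity radii.

**Proposition 4.2 (Sharp step bound for the θ-method).** *Let $R(z)=(1+(1-\theta)z)/(1-\theta z)$ with $0\le\theta\le1$. The convexity radius is zero for $\theta\le\frac12$ and infinite for $\theta=1$. For $\frac12<\theta<1$, it equals*
$$
\frac{2\theta-1}{2\theta(1-\theta)} .
$$

See Appendix A.3. The case $\theta=1$ extends the convexity statement of [1, Proposition 6.1] from one population to every network. For $\lambda>0$, the first-order flux problem therefore has a unique minimizer on every box.

## 5 The order barrier

A scheme has *stability function* $R\in C^\infty((-\infty,0])$ if $D_y\Phi(K,\mathbf 1)=R(K)$ for every symmetric transfer matrix $K$. The scheme itself may be nonlinear.

**Theorem 5.1 (Order barrier).** *Let a scheme be admissible on $\mathcal Z_\infty$, with a stability function satisfying*
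$$
R(z)=1+z+\tfrac12z^2+O(z^3),\qquad R\not\equiv\exp .
$$
*Then there is a network with $y^0=\mathbf 1$ and symmetric, step-dependent transfer matrices on which raising one effort coordinate, at some control, strictly lowers the total catch. On this network $S$ is not convex. The cost has a spurious minimizer for some box, some $c$ and all sufficiently small $\lambda\ge0$.*

*These conclusions hold for every Patankar scheme (3) of order at least two.*

Appendix B.2 proves the theorem. It places no restriction on the number of stages. The prices in this example may include subsidies.

## 6 Local minima for small time steps

Theorem 5.1 may need a large network and a large step. A different mechanism acts already on two compartments with constant diffusion.

For the exact flow, spatially uniform effort only rescales the population. Moving such effort from one step to the next leaves $S$ unchanged. A scheme of order at least two inherits zero curvature in this direction at a steady state. Convexity then forces every mixed second derivative involving this direction to vanish. The relevant quantity is the *shape defect*
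$$
\Delta(z)=\partial_a\frac{\rho(z,a)}{r(a)}\bigg|_{a=0}=\partial_a\rho(z,0)+\rho(z,0).
$$
It measures how uniform effort changes the relative damping of a spatial mode. The exact flow has $\rho=e^{z-a}$ and $\Delta=0$.

**Theorem 6.1 (A spurious minimizer with constant coefficients).** *Consider a Runge–Kutta or Patankar scheme of order at least two. Let $K$ be a transfer matrix with a steady state $y^*>0$ and an eigenvalue $z<0$ such that*
$$
\Delta(z)\ne0,\qquad R(z)\ne1 .
$$
*Take $N\ge3$, $K^n=K$ and $y^0=y^*$. Then $S$ is not convex on any neighborhood of zero in $[0,\infty)^{Nd}$. There are arbitrarily small boxes $0\le x\le\overline x$ and prices $c>0$ for which $j$ has a spurious minimizer for all sufficiently small $\lambda\ge0$.*

The proof is in Appendix C.1. Only the first three steps are open to fishing in this example. With the same box and prices, the exact flow and the first-order scheme give convex problems.

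**Proposition 6.2 (The defect of standard schemes).** *The rational function $\Delta$ is not identically zero for any Runge–Kutta method of order at least one, or for any MPRK22 or MPRK43 scheme. For Runge–Kutta methods, $\Delta=R-R'$. For MPRK22($\alpha$),*
$$
\Delta(z)=\frac{z^2\,\bigl[2\alpha-z-\alpha(2\alpha-1)z^2\bigr]}{4(1-z)^2(1-\alpha z)^2}. \tag{6}
$$

**Corollary 6.3 (No step restriction restores convexity).** *Every Runge–Kutta method of order at least two, and every MPRK22 and MPRK43 scheme, has convexity radius zero. For each of them there is a finite set $E\subset(0,\infty)$ with the following property. Theorem 6.1 applies on every Neumann grid whenever the step is defined and $\tau\gamma\notin E$. For MPRK22(1), one can take $E=\{2\}$.*

Appendix C.2 proves both statements. By (2), the condition $\tau\gamma\notin E$ holds for all $\tau$ below a bound independent of $h$.

**Remark 6.4 (Scope).** The effort limits and prices are chosen to expose the negative curvature, and the permitted size of $\lambda$ depends on the step. We do not claim that spurious minimizers survive refinement at fixed $\lambda>0$. The cost in [1] has $c=0$. For that cost, our results give nonconvexity for small $\lambda$.

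## 7 Convex schemes of every order

Both obstructions can be avoided by applying the harvest through exponential factors. For $Z=K-X$ with $X=\operatorname{diag}x$, set
$$
\kappa=\max_i|K_{ii}|,\qquad B=K+\kappa I\ge0 .
$$
Fix $p\ge1$. Take a quadrature on $[0,1]$ with nodes $s_k\in[0,1]$ and weights $v_k>0$ that is exact to degree $p-1$, such as a Gauss rule. Define
$$
P_0(t)=e^{-tX},\qquad P_l(t)=e^{-tX}+t\sum_kv_k\,e^{-(1-s_k)tX}\,B\,P_{l-1}(s_kt),
$$
and
$$
\Phi(Z,y)=\Bigl(\sum_{l=0}^p\frac{\kappa^l}{l!}\Bigr)^{-1}P_p(1)\,y . \tag{7}
$$

**Theorem 7.1 (Unconditional convexity at any order).** *The scheme (7) has order at least $p$ and conserves mass when $x=0$. It is admissible and harvest-convex on $\mathcal Z_\infty$.*

See Appendix D. The step uses only diagonal exponentials and products with $B$. Its error constant depends on the transfer rates, so stiff diffusion can require small steps for accuracy. If $e^K$ is available, the second-order splitting $e^{-X/2}e^Ke^{-X/2}$ also satisfies condition 3 of Theorem 4.1. Its stability function is the exponential, the exception in Theorem 5.1.

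### 7.1 Relation to existing work

Colaneri et al. [6] proved convexity for the exact flow. The sufficiency part of Theorem 4.1 uses familiar ideas: closure of log-convex functions under sums and products, as in Kingman [10], and composition of convex monotone steps, as in [14]. The converse shows that an admissible scheme has no other way to be harvest-convex.

Bolley and Crouzeix [3] proved that unconditionally positive rational linear methods have order at most one. Lemma B.1 is their complete-monotonicity argument, adapted to symmetric transfer matrices. Convexity of the harvest problem is what makes it apply to nonlinear schemes. Stability functions of Patankar schemes come from [8], and oscillations of these schemes are studied in [15]. Harzer, De Schutter and Diehl [7] give a spurious minimum caused by a large error in one Runge–Kutta step. Those in Corollary 6.3 occur with arbitrarily small steps and efforts.

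The construction (7) combines uniformization [9] with an integrating factor [13]. Related positive constructions appear in [2] and, for Lindblad equations, in [5]. We use these ingredients to preserve convexity in the control.

## 8 Conclusion

Exact accounting of the catch does not by itself make a discrete harvest problem convex. For admissible schemes, the missing condition is log-convexity of the step. The first-order Patankar scheme satisfies it on every linear network, and no higher-order scheme of the form (3) does so unconditionally. For higher-order Runge–Kutta methods and the standard Patankar families, convexity also fails at small steps. Exponential treatment of the harvest preserves it at any order.

One case remains open. If a higher-order Patankar scheme has $\Delta\equiv0$, Theorem 5.1 shows that its convexity radius is finite. We do not know whether that radius can be positive.

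## Appendix A. Convexity proofs

We use repeatedly that sums, products and pointwise limits of log-convex functions are log-convex. For sums, this is Hölder's inequality.

### A.1 From negative curvature to a spurious minimizer

**Lemma A.1.** *Let $S$ be $C^2$ on a neighborhood, relative to the nonnegative orthant, of the box $[0,\hat x]$. Suppose that the principal block of $\nabla^2S(\hat x)$ on an index set $I$ has a negative eigenvalue. Then, for some box and some $c$, the cost (1) has a spurious minimizer for all sufficiently small $\lambda\ge0$. We can take $\overline x$ arbitrarily close to $\hat x$ and $c$ arbitrarily close to $-\nabla S(\hat x)$. If $\hat x$ vanishes on $I$, we can take $\underline x=0$.*

*Proof.* Let $v$ be an eigenvector of the block with eigenvalue $-\nu<0$, extended by zero. For small $\varepsilon>0$, set $m=\hat x+\varepsilon(|v_i|)_i$. Choose the intervals and prices as follows:
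$$
\begin{aligned}
&[\hat x_i,\ \hat x_i+2\varepsilon|v_i|], && c_i=-\partial_iS(m), && \text{if }v_i\ne0,\\
&[0,\ \hat x_i], && c_i=-\partial_iS(m)-\sqrt\varepsilon, && \text{if }v_i=0.
\end{aligned}
$$
The points $x^\pm=m\pm\varepsilon v$ are vertices of this box. For $\lambda=0$, Taylor's formula gives
$$
\partial_ij(x^\pm)=\begin{cases}\mp\varepsilon\nu v_i+o(\varepsilon),&v_i\ne0,\\ -\sqrt\varepsilon+O(\varepsilon),&v_i=0.\end{cases}
$$
Fix $\varepsilon$ small. On every nondegenerate interval, the derivative is negative if the coordinate is at its upper bound and positive if it is at its lower bound. Both vertices are therefore strict local minimizers.

These strict signs persist under small changes of $c$ and $\lambda$. If the two costs are equal, add a small multiple of $v$ to $c$. The costs then differ for all small $\lambda\ge0$, and the vertex with the larger cost is spurious. ∎

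### A.2 Proof of Theorem 4.1

Condition 1 makes $j$ convex, which gives condition 2. If condition 1 fails, some $\nabla^2S(\hat x)$ has a negative eigenvalue. The permitted controls form a product of intervals $[0,\delta-|K^n_{ii}|)$. Lemma A.1 thus gives a permitted box, and condition 2 fails.

Assume condition 3. By (A1), $\log\Phi_i\le\log(\mathbf 1^Te^\xi)$, which stays bounded above as one coordinate $\xi_k$ tends to $-\infty$. A convex function on $\mathbf R$ with this property is nondecreasing. This proves $D_y\Phi\ge0$.

Now $\log y_i^{n+1}$ is a convex function of $(x^n,\log y^n)$ that is nondecreasing in $\log y^n$. By induction, every $\log y_i^n$ is convex in the whole control. Thus $S$ is convex, which is condition 1.

Conversely, assume condition 1. Fix $K$ and $y>0$. Take a network with initial state $y$ and $2m+1$ steps, where $K^m=K$ and all other transfer matrices vanish. For $s,t\in[0,\infty)^d$, use effort $s/m$ in the first $m$ steps, $x$ in the middle step and $t/m$ in the last $m$ steps. For $s,t$ in a bounded box, these controls are permitted once $m$ is large. By (A2),
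$$
S=\sum_k r(t_k/m)^m\,\Phi_k\bigl(K-\operatorname{diag}x,\ y\circ r(s/m)^m\bigr).
$$
This is convex in $(s,x,t)$, because the control depends linearly on these variables. Letting $m\to\infty$ shows that
$$
\sum_ke^{-t_k}f_k(x,s),\qquad f_k(x,s)=\Phi_k\bigl(K-\operatorname{diag}x,\ y\circ e^{-s}\bigr),
$$
is convex.

Let $t_k\to\infty$ for $k\ne i$. Then $e^{-t_i}f_i(x,s)$ is convex for $t_i\ge0$. Translating $t_i$ only multiplies this function by a positive constant, so it is convex for all real $t_i$. Its sublevel set at height one is the epigraph of $\log f_i$. Hence $\log f_i$ is convex. This is condition 3 on $\{\xi\le\log y\}$, and $y$ is arbitrary. ∎

### A.3 Proof of Proposition 4.2

For $z\le0$ with $R(z)>0$,
$$
(\log R)''(z)=\frac{\theta^2}{(1-\theta z)^2}-\frac{(1-\theta)^2}{(1+(1-\theta)z)^2}.
$$
This has the sign of $2\theta-1+2\theta(1-\theta)z$. Let $\delta_\theta$ be the claimed radius. If $\theta<1$, then $\delta_\theta<1/(1-\theta)$, so $R$ is positive on a neighborhood of $[-\delta_\theta,0]$.

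For the upper bound, take one compartment, two steps and $y^0=1$. Then $S=R(-x^0)R(-x^1)$. At $x^0=x^1=a$, the second derivative along $(1,-1)$ is $2R(-a)^2(\log R)''(-a)$. It is negative for $a$ just above $\delta_\theta$.

For the lower bound, let $\theta>\frac12$ and $Z\in\mathcal Z_{\delta_\theta}$. Split $Z=D+C$ into its diagonal and off-diagonal parts, and set $\Lambda=(I-\theta D)^{-1}$. The nonnegative matrix $\theta C\Lambda$ has column sums below one. Since $R(z)=\theta^{-1}(1-\theta z)^{-1}-(1-\theta)/\theta$, the Neumann series gives
$$
R(Z)=R(D)+\theta^{-1}\Lambda\sum_{k\ge1}(\theta C\Lambda)^k .
$$
Thus $\Phi>0$. Also $\Psi=(I-\theta Z)^{-1}y>0$, so (5) gives admissibility. The diagonal entries of $R(D)$ and $\Lambda$ are log-convex in $x$, and $C\ge0$ is independent of $x$. Condition 3 of Theorem 4.1 follows. ∎

## Appendix B. Linearization and the order barrier

### B.1 Proof of Lemma 3.1

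For a Runge–Kutta method, the assertions hold with $r(a)=R(-a)$ and $\rho(z,a)=R(z-a)$.

For a Patankar scheme, homogeneity follows from (3). At $(K,y^*)$ the stage matrices are invertible and the stages are positive. The stages are therefore uniquely defined and smooth nearby. If $Zy=-ay$, induction gives $y^{(i)}=r_i(a)y$, where
$$
r_0=1,\qquad \bar\omega_i=\Omega_i(r_0,\dots,r_{i-1}),\qquad r_i=\frac1{1+a\bar\omega_i}.
$$
Here $r=r_s$. Consistency gives $\bar\omega_s(0)=-r'(0)=1$, so $\Psi(K,y^*)=y^*$.

Let $m_{ik}(a)$ be the derivative of $\log\Omega_i$ with respect to $\log y^{(k)}$ at $(r_0,\dots,r_{i-1})$. Homogeneity gives $\sum_km_{ik}=0$. Define $Q_0=0$ and
$$
Q_i(z,a)=\frac{1+(z-a)\sum_{k<i}m_{ik}(a)Q_k(z,a)}{z_i(a)-z},\qquad z_i(a)=a+\frac1{\bar\omega_i(a)} . \tag{8}
$$
We claim that, at $(K-aI,y^*)$, the derivative of $y^{(i)}$ in the direction $\phi$ is $r_i(1+zQ_i)\phi$. With these values, the derivative of $\omega_i\circ y^{(i)}$ is
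$$
\bar\omega_ir_i\Bigl(1+zQ_i+z\sum_{k<i}m_{ik}Q_k\Bigr)\phi. \tag{9}
$$
After division by $r_i$, the linearized stage equation reads
$$
1+zQ_i=1+a\bar\omega_i+(z-a)\bar\omega_i\Bigl(1+zQ_i+z\sum_{k<i}m_{ik}Q_k\Bigr).
$$
This holds by (8). The linearized equations have a unique solution, which proves the claim. Hence
$$
\rho(z,a)=r(a)\bigl(1+zQ_s(z,a)\bigr). \tag{10}
$$
For $a=0$ and $i=s$, (8) reduces (9) to $Q_s(z,0)\phi=z^{-1}(R(z)-1)\phi$. ∎

### B.2 Proof of Theorem 5.1

**Lemma B.1.** *Let $R\in C^\infty((-\infty,0])$ satisfy $R(z)=1+z+\frac12z^2+O(z^3)$. If $R(K)\ge0$ entrywise for every symmetric transfer matrix $K$, then $R=\exp$.*

*Proof.* Set $f(t)=R(-t)$. On the cube $\{0,1\}^{l+m}$, let $T_i$ be the permutation matrix that flips coordinate $i$. For $t_i\ge0$, the matrix
$$
K=\tfrac12\sum_it_i(T_i-I)
$$
is a symmetric transfer matrix. For each set $A$ of coordinates, the character $v\mapsto(-1)^{\sum_{i\in A}v_i}$ is an eigenvector with eigenvalue $-\sum_{i\in A}t_i$. These characters form an orthogonal basis.

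Take $t_i=\varepsilon$ for $i\le l$ and $t_i=2t/m$ otherwise. Consider the entry of $R(K)$ between the origin and the vertex with ones in exactly the first $l$ places. It equals
$$
2^{-l}\sum_{i=0}^l(-1)^i\binom li\sum_{k=0}^m2^{-m}\binom mk f\Bigl(i\varepsilon+\frac{2tk}m\Bigr)\ \ge0 .
$$
As $m\to\infty$, the law of large numbers turns the inner sum into $f(i\varepsilon+t)$. Dividing by $\varepsilon^l$ and letting $\varepsilon\to0$ gives $(-1)^lf^{(l)}(t)\ge0$ for all $l\ge0$ and $t\ge0$.

Bernstein's theorem [16] states that such a function has the form $f(t)=\int_{[0,\infty)}e^{-ts}\,d\nu(s)$ for a positive measure $\nu$. By monotone convergence, its moments of orders zero, one and two are $f(0)$, $-f'(0)$ and $f''(0)$. All three equal one. Thus $\nu$ has zero variance and is the unit mass at $s=1$. ∎

We now prove the theorem. By Lemma B.1, some symmetric transfer matrix has $R(K)_{il}<0$. Choose $\varepsilon>0$ with $0<r(\varepsilon)<1$. Starting from $y^0=\mathbf 1$, take:

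* one step with no transfer and effort $x^0$;
* one step with transfer $K$ and no effort;
* $m$ steps with no transfer and effort $\varepsilon$ in every compartment except $i$.

At $x^0=0$,
$$
\frac{\partial S}{\partial x^0_l}=-R(K)_{il}-r(\varepsilon)^m\sum_{k\ne i}R(K)_{kl}.
$$
This is positive for large $m$, so raising $x_l^0$ lowers the catch. If $S$ were convex, it would tend to infinity along this ray. This contradicts $S\le\mathbf 1^Ty^0$. Hence its Hessian has a negative eigenvalue somewhere, and Lemma A.1 gives a spurious minimizer.

For a Patankar scheme, apply Lemma 3.1 with $y^*=\mathbf 1$ to an eigenbasis of a symmetric $K$. This shows that $R=\rho(\cdot,0)$ is a stability function. By (8), it is rational and its poles are positive. In particular, it is not the exponential.

Finally, $\Phi(\tau K,y)$ is smooth in $(\tau,y)$. If the order is at least two, its Taylor polynomial of degree two in $\tau$ is $(I+\tau K+\frac12\tau^2K^2)y$ for every $y>0$. Differentiating in $y$ gives the required expansion of $R$. ∎

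## Appendix C. Small-step proofs

### C.1 Proof of Theorem 6.1

Let $\phi$ be a real eigenvector for $z$. Since $\mathbf 1^TK=0$ and $z\ne0$, we have $\mathbf 1^T\phi=0$. Choose $k$ with $\phi_k\ne0$, let $e_k$ be the corresponding unit vector, and take
$$
x^0=a\mathbf 1,\qquad x^1=b\mathbf 1+t\,\phi/y^*,\qquad x^2=\varepsilon e_k .
$$
All later efforts vanish, so the later steps conserve mass. Let $\hat x$ be this control at $a=b=t=0$. By Lemma 3.1, $S$ is smooth on a full neighborhood of zero, so we may differentiate in directions of either sign.

*The third step.* Set $\sigma(y)=\mathbf 1^T\Phi(K-\varepsilon\operatorname{diag}e_k,\ y)$. By (5) and Lemma 3.1,
$$
\ell:=D\sigma(y^*)\phi=-\varepsilon\,\frac{R(z)-1}{z}\,\phi_k+O(\varepsilon^2).
$$
Thus $\ell\ne0$ for all small $\varepsilon>0$.

*The second step.* Set $y_\eta=y^*+\eta\phi$ and $x_\eta=b\mathbf 1+\eta z\,\phi/y_\eta$. Then $(K-\operatorname{diag}x_\eta)y_\eta=-by_\eta$, so Lemma 3.1 gives
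$$
\Phi(K-\operatorname{diag}x_\eta,\ y_\eta)=r(b)y_\eta .
$$
Differentiating at $\eta=0$ yields
$$
\partial_t\Phi\bigl(K-bI-t\operatorname{diag}(\phi/y^*),\ y^*\bigr)\Big|_{t=0}=\frac{r(b)-\rho(z,b)}{z}\,\phi .
$$

*The Hessian.* Write $F(a,b,t)$ for the surviving mass. The first step multiplies $y^*$ by $r(a)$, and the remaining steps are homogeneous. Therefore
$$
F(a,b,0)=r(a)r(b)\sigma(y^*),\qquad \partial_tF(a,b,0)=r(a)\,\frac{r(b)-\rho(z,b)}z\,\ell .
$$
Order two gives $r(0)=r''(0)=1$ and $r'(0)=-1$. At the origin, it follows that
$$
(\partial_b-\partial_a)^2F=0,\qquad (\partial_b-\partial_a)\partial_tF=-\frac{\Delta(z)}z\,\ell\ne0 .
$$
The Hessian on these two directions has negative determinant. Hence the block of $\nabla^2S(\hat x)$ belonging to the first two steps has a negative eigenvalue.

The control $\hat x$ vanishes on this block and tends to zero with $\varepsilon$. By (5), the gradient of $S$ with respect to each $x^n$ at zero effort is $-\Psi(K,y^*)=-y^*$. Thus $\nabla S(\hat x)<0$ for small $\varepsilon$. Lemma A.1 gives the stated box and positive prices. ∎

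### C.2 Proofs of Proposition 6.2 and Corollary 6.3

*Runge–Kutta methods.* The formula $\rho=R(z-a)$ gives $\Delta=R-R'$. If this vanished identically, the rational function $R$ would be the exponential.

*MPRK22.* For every Patankar scheme, (10) gives $\Delta(z)=z\,\partial_aQ_s(z,0)$. The weights (4) give
$$
z_1(a)=\frac1\alpha+a,\qquad z_2(a)=1+\frac a2+O(a^2),\qquad m_{21}(a)=-\frac1{2\alpha}-\frac{2\alpha-1}{4\alpha}a+O(a^2).
$$
Write $Q_2=U/(z_2-z)$, where $U=1+(z-a)m_{21}/(z_1-z)$. With $w=1-\alpha z$, we have at $a=0$
$$
U=1-\frac z{2w},\qquad \partial_aU=\frac12+\frac z{4w}+\frac{\alpha z}{2w^2},\qquad
\partial_aQ_2=\frac{\partial_aU}{1-z}-\frac U{2(1-z)^2}.
$$
Substitution gives (6). We also obtain
$$
Q_2(z,0)=\frac{2-(2\alpha+1)z}{2(1-z)(1-\alpha z)} . \tag{11}
$$

*A pole test.* By (8), $Q_s(z,a)\prod_i(z_i(a)-z)$ is a polynomial in $z$ with coefficients smooth in $a$. Fix $z_*$ and let $J=\{i:z_i(0)=z_*\}$. Suppose that $Q_s(\cdot,0)$ has a pole of order exactly $|J|$ at $z_*$, and that $\sum_{i\in J}z_i'(0)\ne0$. The quotient rule shows that $\partial_aQ_s(\cdot,0)$ has a pole of order $|J|+1$ there. Hence $\Delta\not\equiv0$.

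*MPRK43.* The order conditions of the underlying method include
$$
b_1+b_2+b_3=1,\qquad b_2\alpha+b_3\beta=\tfrac12,\qquad \alpha a_{32}b_3=\tfrac16 .
$$
They give $1/P=2a_{32}/\beta$ and $m_{31}(0)=-a_{32}/\beta$. Consequently,
$$
z_3(a)=\frac1\beta+\Bigl(1-\frac{\alpha a_{32}}{\beta^2}\Bigr)a+O(a^2),\qquad z_4(a)=1+\frac a2+O(a^2).
$$
At $a=0$, the function $Q_2$ is given by (11), and
$$
Q_1=\frac1{1/\alpha-z},\qquad Q_3=\frac{1-za_{32}Q_1/\beta}{1/\beta-z},\qquad Q_4=\frac{1+z(b_2Q_1+b_3Q_3-Q_2)}{1-z}.
$$
The classification of nonnegative third-order tableaus [12, Lemma 2.4] gives $0<\beta\le\frac34$. If $\alpha=\frac12$, it also gives $\frac23\le\beta\le\frac34$ and $a_{32}=2\beta(2\beta-1)$.

Suppose first that $\alpha>\frac12$, and take $z_*=1$. Then $J=\{2,4\}$ if $\alpha\ne1$, and $J=\{1,2,4\}$ if $\alpha=1$. By (11), $Q_2$ has a pole of order $|J|-1$ at $1$. The functions $Q_1$ and $Q_3$ have poles of order at most $|J|-2$ there. Thus $Q_4$ has a pole of order $|J|$. Every $z_i'(0)$ with $i\in J$ is positive, so the test applies.

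If $\alpha=\frac12$, take $z_*=1/\beta\in[\frac43,\frac32]$. Then $J=\{3\}$. The numerator of $Q_3$ at $z_*$ equals $-1$. Since $b_3\ne0$, the function $Q_4$ has a simple pole there. Finally, $z_3'(0)=1/\beta-1\ne0$, so the test applies again. This proves Proposition 6.2.

For Corollary 6.3, let $E$ contain the numbers $t>0$ with $\Delta(-t)=0$ or $R(-t)=1$. Both $\Delta$ and $R-1$ are nonzero rational functions, so $E$ is finite. Apply Theorem 6.1 with $K=\tau G$ and $z=-\tau\gamma$. On a fixed grid, $K$ and the controls can be made arbitrarily small, so the convexity radius is zero.

For MPRK22(1), formula (6) becomes $\Delta=z^2(2+z)/(4(1-z)^3)$. By (11), $R(z)\ne1$ for $z<0$. Hence $E=\{2\}$. ∎

## Appendix D. Proof of Theorem 7.1

*Convexity.* By induction, every entry of $P_l(t)$, for $0\le t\le1$, is a finite sum of terms $Ce^{-g\cdot x}$. Here $C\ge0$ and $g\ge0$ are independent of $x$. Each component of (7) is therefore log-convex in $(x,\log y)$ and nonincreasing in $x$. It is positive because $P_p(1)\ge e^{-X}$.

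*Mass.* For $X=0$ and $l\le p$, exactness of the quadrature gives, by induction,
$$
P_l(t)=\sum_{i=0}^l\frac{(tB)^i}{i!} .
$$
Since $\mathbf 1^TB=\kappa\mathbf 1^T$, the normalization in (7) conserves mass at $x=0$. Monotonicity in $x$ then gives (A1). If $K=0$, the step is $e^{-X}y$, which gives (A2). Theorem 4.1 now proves harvest-convexity.

*Order.* Replace $Z$ by $\tau Z$, so that $\kappa$, $B$ and $X$ are $O(\tau)$. The matrix $V(t)=e^{t(B-X)}$ satisfies
$$
V(t)=e^{-tX}+t\int_0^1e^{-(1-s)tX}\,B\,V(st)\,ds .
$$
The $p$th derivative of the integrand in $s$ is $O(\tau^{p+1})$, uniformly for $0\le t\le1$. The quadrature error has the same order. Set $d_l=\sup_{0\le t\le1}\|P_l(t)-V(t)\|$. Then
$$
d_0=O(\tau),\qquad d_l\le C\tau\,d_{l-1}+O(\tau^{p+1}),
$$
and hence $d_p=O(\tau^{p+1})$. Finally, $V(1)=e^{\kappa}e^{\tau Z}$, and the normalizing sum in (7) is $e^\kappa+O(\tau^{p+1})$. ∎
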